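# Online Learning with Markov Sampling: A Short Proof by Mean and Variance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper gives a short proof of the main theorem of Smale and Zhou [9, Theorem 1]. That theorem bounds the error of a regularized online algorithm when the examples are independent but their marginal distributions change with time.

We follow the mean and the variance of the iterate separately. Each is controlled by one scalar inequality between consecutive steps.

The mean performs a deterministic gradient descent. The changing marginals perturb it through a single self-adjoint operator, whose norm can be read from its quadratic form.

The variance needs no assumption on the marginals. When a multiple of the squared norm of the iterate is added to it, the only troublesome term cancels.

The proof covers the whole parameter range of [9], gives explicit constants, and uses only textbook facts about Hilbert spaces and conditional expectation. It also yields two small improvements: the bounds hold in mean square, and a growing factor disappears from one of the four cases.

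## 2 Setting of Online Learning in RKHS

Let $(X,d)$ be a compact metric space. For $x\in X$, let $\rho_x$ be a probability measure on $[-M,M]$, and let $f_\rho(x)=\int y\,d\rho_x$ be the regression function. The examples $z_t=(x_t,y_t)$, $t\in\mathbb N$, are independent, as in [9]. The input $x_t$ has distribution $\rho_X^{(t)}$, and given $x_t$ the output $y_t$ has distribution $\rho_{x_t}$.

Fix a Mercer kernel $K$ on $X$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. Then $f(x)=\langle f,K_x\rangle_K$ and $|f(x)|\le\kappa\|f\|_K$ for $f\in\mathcal H_K$. The algorithm, with step sizes $p_t$ and regularization parameters $\lambda_t$, is

$$f_1=0,\qquad f_{t+1}=f_t-p_t\big((f_t(x_t)-y_t)K_{x_t}+\lambda_tf_t\big).\tag{2.1}$$

For a fixed $0\le s\le1$, the Hölder space $C^s(X)$ consists of the continuous functions with finite norm

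$$\|f\|_{C^s(X)}=\|f\|_\infty+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{d(x,x')^s}.$$

**Definition 1.** *The marginals satisfy the **convergence condition**, with a probability measure $\rho_X$ and constants $C\ge0$, $0<\alpha\le1$, if*

$$\Big|\int_Xf\,d\rho_X^{(t)}-\int_Xf\,d\rho_X\Big|\le C\alpha^t\|f\|_{C^s(X)},\qquad f\in C^s(X),\ t\in\mathbb N.\tag{2.2}$$

For $\alpha<1$ this is exponential convergence in $(C^s(X))^*$. For $\alpha=1$ the marginals need only stay within distance $C$ of $\rho_X$.

A probability measure $\mu$ on $X$ defines the integral operator $L_{K,\mu}f=\int_Xf(v)K_v\,d\mu(v)$. The reproducing property gives

$$\langle L_{K,\mu}f,h\rangle_K=\int_Xfh\,d\mu,\qquad f\in L^2_\mu,\ h\in\mathcal H_K.\tag{2.3}$$

Thus, on $\mathcal H_K$, this operator is self-adjoint and $0\le L_{K,\mu}\le\kappa^2I$. We abbreviate $L=L_{K,\rho_X}$ and $L_t=L_{K,\rho_X^{(t)}}$.

On $L^2_{\rho_X}$ the operator $L$ is compact and positive. Let $\sigma_k$ be its positive eigenvalues and $\varphi_k$ corresponding orthonormal eigenfunctions, each represented by $\sigma_k^{-1}L\varphi_k\in\mathcal H_K$. By (2.3), the functions $\psi_k=\sqrt{\sigma_k}\,\varphi_k$ are orthonormal in $\mathcal H_K$. So for $r>\frac12$ and $g\in L^2_{\rho_X}$,

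$$L^rg=\sum_k\sigma_k^{r-\frac12}\langle g,\varphi_k\rangle_{\rho_X}\,\psi_k\in\mathcal H_K.\tag{2.4}$$

## 3 Main Result on Learning Rates

The hypotheses are those of [9].

**Definition 2.** *The **kernel condition** requires that $K\in C^s(X\times X)$ and that, for a constant $\kappa_{2s}$ and all $x,x',v,v'\in X$,*

$$|K(x,v)-K(x',v)-K(x,v')+K(x',v')|\le\kappa_{2s}\,d(x,x')^s\,d(v,v')^s.\tag{3.1}$$

The parameters of the algorithm are

$$\lambda_t=\lambda_1t^{-\beta},\qquad p_t=p_1t^{-\theta},\qquad\lambda_1,p_1>0,\quad0<\theta<1,\quad0\le\beta\le1-\theta.\tag{3.2}$$

**Definition 3.** *The **regularity condition** of order $\frac12<r\le\frac32$ is the following identity in $\mathcal H_K$:*

$$f_\rho=L^rg_\rho\quad\text{for some }g_\rho\in L^2_{\rho_X}.\tag{3.3}$$

**Theorem 1.** *Let $\{f_t\}$ be given by (2.1) and (3.2), and suppose that (2.2), (3.1) and (3.3) hold. Then for every $t\in\mathbb N$,*

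$$\begin{aligned}
&\big(\mathbb E\|f_{t+1}-f_\rho\|_K^2\big)^{1/2}\le\|g_\rho\|_{\rho_X}\lambda_1^{r-\frac12}t^{-\beta(r-\frac12)}\\
&+\begin{cases}
\big(p_1C_1^*+(C\lambda_1^{r-\frac32}+\lambda_1^{r-\frac12})C_2^*\big)\,t^{-\min\{\beta(r-\frac12),\frac{\theta-\beta}2\}},&0<\beta<1-\theta,\ \alpha<1,\\
\big(p_1C_1^*+(C\lambda_1^{r-\frac32}+\lambda_1^{r-\frac12})C_2^*\big)\,t^{-\min\{\beta(r-\frac12),\theta-\frac12,p_1\lambda_1\}}\log(t+1),&\beta=1-\theta,\ \alpha<1,\\
\big(p_1C_1^*+C\lambda_1^{r-\frac32}C_2^*\big)\,t^{-\frac\theta2},&\beta=0,\ \alpha<1,\\
p_1C_1^*\,t^{-\frac\theta2}+C\lambda_1^{r-\frac32}C_2^*,&\beta=0,\ \alpha=1.
\end{cases}
\end{aligned}\tag{3.4}$$

*The logarithm can be dropped unless $p_1\lambda_1=\min\{\beta(r-\frac12),\theta-\frac12\}$. The constants $C_1^*$ and $C_2^*$ are explicit multiples of $M$ and $\|g_\rho\|_{\rho_X}$ respectively. The multipliers depend only on $\kappa,\kappa_{2s},\alpha,\beta,\theta,r$, the product $p_1\lambda_1$, and an upper bound for $p_1\kappa^2$.*

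This contains [9, Theorem 1]. There the left side is the smaller quantity $\mathbb E\|f_{t+1}-f_\rho\|_K$, and the last term of the fourth case carries an extra factor $t^\theta$.

**Remark 1.** The explicit constants of [9] also depend on $p_1\kappa^2$, through $\widetilde C_0$ in formula (6.15) there, although the statement describes them as independent of $\lambda_1$ once $p_1\lambda_1$ is fixed. This dependence cannot be removed. Let $X$ be one point, $K=1$, $y_t=1$ and $\lambda_1=1/p_1$. Then $f_2=p_1$ and $f_3=-2^{-\theta}p_1^2+O(p_1)$ as $p_1\to\infty$. With constants independent of $p_1$, the bound at $t=2$ would be $O(p_1)$.

### 3.1 Optimal rate and mixing time

Take $\alpha<1$, $\theta=\frac{2r}{2r+1}$, $\beta=\frac1{2r+1}$ and $p_1\lambda_1>\frac{2r-1}{4r+2}$. Theorem 1 then gives the rate $O\big(t^{-\frac{2r-1}{4r+2}}\big)$ of [9, Corollary 1].

The fourth case describes examples drawn after a mixing time, so that every marginal is within some $\delta>0$ of $\rho_X$. Our proof gives $C_2^*=c_K\|g_\rho\|_{\rho_X}$ in this case, where

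$$c_K=\kappa^2+2\kappa\sqrt{\kappa_{2s}}.$$

Since the bound no longer grows with $t$, the algorithm need not be stopped as it is in [9, Theorem 2].

**Corollary 1.** *In Theorem 1, let $\alpha=1$, $\beta=0$ and $C=\lambda_1=\delta$. Then*

$$\limsup_{t\to\infty}\mathbb E\|f_t-f_\rho\|_K\le(1+c_K)\|g_\rho\|_{\rho_X}\,\delta^{r-\frac12}.$$

### 3.2 Main simplification in the non-i.i.d. case

From now on we write

$$\nu=r-\tfrac12\in(0,1],\qquad G=\|g_\rho\|_{\rho_X},\qquad\eta_t=p_t\lambda_t.$$

Let $m_t=\mathbb Ef_t$ be the mean of the iterate, and let

$$u_t=(L+\lambda_tI)^{-1}Lf_\rho\tag{3.5}$$

be the regularized target for the measure $\rho_X$. The theorem follows from two inequalities, both proved in Section 4.

**Proposition 1.** *Under the hypotheses of Theorem 1, put $b_t=\|m_t-u_t\|_K$. If $\eta_t+p_t\kappa^2\le\frac12$, then*

$$b_{t+1}\le(1-\eta_t)\,b_t+\Big(c_KC\alpha^tp_t+\frac\beta t\Big)G\lambda_t^\nu.\tag{3.6}$$

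**Proposition 2.** *Put $V_t=\mathbb E\|f_t-m_t\|_K^2+2\kappa^2p_t\,\mathbb E\|f_t\|_K^2$. If $\eta_t+p_t\kappa^2\le\frac12$, then*

$$V_{t+1}\le(1-\eta_t)^2\,V_t+2\kappa^2M^2p_t^2.\tag{3.7}$$

*This holds without (2.2), (3.1) or (3.3).*

The only earlier proof of the full theorem that we know is the one in [9]. It compares $f_{t+1}$ with the regularized target for the current measure $\rho_X^{(t)}$, and so needs a perturbation theorem for these targets. That theorem rests on Hölder estimates for a double integral. The error is then expanded in products of random operators, its cross terms are removed by conditioning backward in time, and weighted exponential sums are estimated. Two further estimates are imported from [10] and [12]. The proof below needs neither those targets nor the operator products nor the exponential sums, and it imports no estimate.

Related papers prove different statements. Hu and Zhou [6] treat general convex losses and polynomially converging marginals. Griebel and Oswald [4] give an elementary proof of the optimal rate, for i.i.d. examples and $r\le1$. Dependent examples are treated in [2], which proves consistency, and in [8], which assumes stationarity and a fixed regularization parameter.

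Several of our ingredients are known. Tracking the path $u_t$ is due to Tarrès and Yao [10], and it is used for non-identical sampling in [6]. Separating the mean from the fluctuation is standard for i.i.d. data [5, 10, 11]. Inequality (4.5) below is a regularized form of the progress inequality of Cesa-Bianchi, Long and Warmuth [1]. Our contribution is the reduction of the theorem to (3.6) and (3.7), in particular the choice of $V_t$, which makes a bound on the residuals $f_t(x_t)-y_t$ unnecessary.

## 4 Error Analysis for the Online Algorithm

Write $f_t-f_\rho=(u_t-f_\rho)+(m_t-u_t)+(f_t-m_t)$. By the triangle inequality,

$$\big(\mathbb E\|f_t-f_\rho\|_K^2\big)^{1/2}\le\|u_t-f_\rho\|_K+b_t+\sqrt{V_t}.\tag{4.1}$$

Subsections 4.1–4.3 treat these three terms in order. Each $f_t$ is a bounded random element of $\mathcal H_K$, so all expectations exist.

With the residual $\varepsilon_t=f_t(x_t)-y_t$, the algorithm reads

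$$f_{t+1}=(1-\eta_t)f_t-p_t\varepsilon_tK_{x_t}.\tag{4.2}$$

Let $\mathbb E_t$ denote expectation given $z_1,\dots,z_{t-1}$. By independence, $\mathbb E_t(\varepsilon_tK_{x_t})=L_t(f_t-f_\rho)$. Setting $B_t=(1-\eta_t)I-p_tL_t$, we obtain

$$\mathbb E_tf_{t+1}=B_tf_t+p_tL_tf_\rho,\qquad m_{t+1}=B_tm_t+p_tL_tf_\rho.\tag{4.3}$$

If $\eta_t+p_t\kappa^2\le\frac12$, then $0\le B_t\le(1-\eta_t)I$. Hence $\|B_t\|\le1-\eta_t$, where $\|\cdot\|$ is the operator norm on $\mathcal H_K$.

### 4.1 Error caused by regularization

The first bound below is [9, Proposition 3]. The second is a form of the drift estimate of [10].

**Lemma 1.** *For every $t\in\mathbb N$,*

$$\|f_\rho-u_t\|_K\le G\lambda_t^\nu,\qquad\|u_{t+1}-u_t\|_K\le\frac\beta t\,G\lambda_t^\nu.$$

*Proof.* By (2.4), (3.3) and (3.5),

$$f_\rho-u_t=\sum_k\frac{\lambda_t\sigma_k^\nu}{\sigma_k+\lambda_t}\,\langle g_\rho,\varphi_k\rangle_{\rho_X}\,\psi_k.$$

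Since $\sigma^\nu\lambda^{1-\nu}\le\sigma+\lambda$, each fraction is at most $\lambda_t^\nu$. This gives the first bound. Passing from $t$ to $t+1$ multiplies each fraction by a number between $\lambda_{t+1}/\lambda_t$ and $1$. As $\lambda_{t+1}/\lambda_t=(1+1/t)^{-\beta}\ge1-\beta/t$, the second bound follows. □

### 4.2 Error caused by the changing marginals

We express $\|L_t-L\|$ through its quadratic form, as is done for the discrepancy of the square loss in [7]. The Hölder bound used on the way is the embedding of [12].

**Lemma 2.** *For every $t\in\mathbb N$, we have $\|L_t-L\|\le c_KC\alpha^t$.*

*Proof.* Let $\|f\|_K\le1$. Taking $v=x$ and $v'=x'$ in (3.1) gives

$$|f(x)-f(x')|\le\|K_x-K_{x'}\|_K\le\sqrt{\kappa_{2s}}\,d(x,x')^s.$$

Together with $\|f\|_\infty\le\kappa$, this shows $\|f^2\|_{C^s(X)}\le c_K$. The operator $L_t-L$ is self-adjoint, so (2.3) and (2.2) yield

$$\|L_t-L\|=\sup_{\|f\|_K\le1}\Big|\int_Xf^2\,d\big(\rho_X^{(t)}-\rho_X\big)\Big|\le c_KC\alpha^t.\qquad\square$$

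*Proof of Proposition 1.* By (3.5), $\lambda_tu_t=L(f_\rho-u_t)$. Combining this with (4.3), we find

$$m_{t+1}-u_{t+1}=B_t(m_t-u_t)+p_t(L_t-L)(f_\rho-u_t)+(u_t-u_{t+1}).$$

Take norms and apply Lemmas 1 and 2. □

### 4.3 Error caused by sampling

*Proof of Proposition 2.* By (4.2) and (4.3),

$$f_{t+1}-m_{t+1}=B_t(f_t-m_t)-p_t\big(\varepsilon_tK_{x_t}-\mathbb E_t(\varepsilon_tK_{x_t})\big).$$

The first term is determined by $z_1,\dots,z_{t-1}$ and the second has conditional mean zero, so their inner product has mean zero. Centering does not increase a second moment. Therefore

$$\mathbb E\|f_{t+1}-m_{t+1}\|_K^2\le(1-\eta_t)^2\,\mathbb E\|f_t-m_t\|_K^2+\kappa^2p_t^2\,\mathbb E\varepsilon_t^2.\tag{4.4}$$

Next take squared norms in (4.2), and use $2\varepsilon_tf_t(x_t)=\varepsilon_t^2+f_t(x_t)^2-y_t^2\ge\varepsilon_t^2-M^2$. This gives

$$\begin{aligned}
\|f_{t+1}\|_K^2&\le(1-\eta_t)^2\|f_t\|_K^2-p_t(1-\eta_t)(\varepsilon_t^2-M^2)+\kappa^2p_t^2\varepsilon_t^2\\
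&\le(1-\eta_t)^2\|f_t\|_K^2+p_tM^2-\tfrac12p_t\varepsilon_t^2,
\end{aligned}\tag{4.5}$$

because $1-\eta_t-p_t\kappa^2\ge\frac12$. Multiply (4.5) by $2\kappa^2p_t$, take expectations, and add the result to (4.4). The terms containing $\mathbb E\varepsilon_t^2$ cancel. Since $p_{t+1}\le p_t$, we obtain (3.7). □

### 4.4 Proof of the learning rates

Both recursions are solved by the following version of Chung's lemma [3].

**Lemma 3.** *Let $a>0$, $0<q\le1$ and $|\gamma|\le1$. Let $t_0\ge2$ be an integer, and if $q<1$ assume that $2/t\le at^{-q}\le1$ for $t\ge t_0$. Suppose that nonnegative numbers $\xi_t$ satisfy*

$$\xi_t\le D\quad(t\le t_0),\qquad\xi_{t+1}\le e^{-at^{-q}}\xi_t+Dt^{-q-\gamma}\quad(t\ge t_0).$$

*Then $\xi_{t+1}\le D\,\omega_t(a,\gamma)$ for every $t\in\mathbb N$, where*

$$\omega_t(a,\gamma)=\begin{cases}
2(t_0+8/a)\;t^{-\gamma},&q<1,\\
2t_0^a\big(1+|a-\gamma|^{-1}\big)\;t^{-\min\{a,\gamma\}},&q=1,\ a\ne\gamma,\\
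2t_0^a\;t^{-a}(1+\log t),&q=1,\ a=\gamma.
\end{cases}$$

*Proof.* Let $q<1$. For $t\ge t_0$ put $\eta=at^{-q}$. Then $(1+1/t)^\gamma e^{-\eta}\le e^{-\eta/2}\le1-\eta/4$, so

$$(t+1)^\gamma\xi_{t+1}\le\Big(1-\frac\eta4\Big)t^\gamma\xi_t+\frac\eta4\cdot\frac{8D}a.$$

By induction, $t^\gamma\xi_t\le(t_0+8/a)D$ for all $t$. Now use $(t+1)^{-\gamma}\le2t^{-\gamma}$.

Let $q=1$. Since $(1+1/t)^ae^{-a/t}\le1$, we have $(t+1)^a\xi_{t+1}\le t^a\xi_t+2^aDt^{a-\gamma-1}$ for $t\ge t_0$. Summing gives, for all $t$,

$$(t+1)^a\xi_{t+1}\le t_0^aD+2^aDS_t\le2t_0^aDS_t,\qquad S_t=\sum_{i=1}^ti^{a-\gamma-1}.$$

Finally, $S_t\le(1+|a-\gamma|^{-1})\,t^{\max\{a-\gamma,0\}}$ if $a\ne\gamma$, and $S_t\le1+\log t$ if $a=\gamma$. □

*Proof of Theorem 1.* Put $a=p_1\lambda_1$ and $q=\beta+\theta$, so that $\eta_t=at^{-q}$. Let

$$\gamma=\min\Big\{\beta\nu,\frac{\theta-\beta}2\Big\}\quad\text{if }\beta>0,\qquad\gamma=\frac\theta2\quad\text{if }\beta=0.$$

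Then $|\gamma|\le\frac12$ and $q+2\gamma\le2\theta$. Let $t_0\ge2$ be the least integer such that $(a+p_1\kappa^2)t_0^{-\theta}\le\frac12$ and, if $q<1$, also $at_0^{1-q}\ge2$. Propositions 1 and 2 apply for $t\ge t_0$, and $t_0$ is admissible in Lemma 3 for both $a$ and $2a$.

The *first step* concerns the times $t\le t_0$. Put $R=2+a+p_1\kappa^2$. By (2.1), $\|f_{t+1}\|_K\le(R-1)\|f_t\|_K+p_1\kappa M$, and hence $\|f_t\|_K\le p_1\kappa MR^{t-1}$. Also $V_t\le R^2\,\mathbb E\|f_t\|_K^2$, and (3.5) gives $\|u_t\|_K\le\kappa M/\lambda_t\le p_1\kappa Mt/a$. Therefore

$$\max\{b_t,\sqrt{V_t}\}\le c_1p_1M\quad\text{for }t\le t_0,\qquad c_1=\kappa\,(R^{t_0}+t_0/a).$$

The *second step* bounds the variance. The last term of (3.7) is at most $(c_1p_1M)^2t^{-q-2\gamma}$. Apply Lemma 3 with $2a$ and $2\gamma$ in place of $a$ and $\gamma$. Since $\omega_t(2a,2\gamma)\le\omega_t(a,\gamma)^2$, we get

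$$\sqrt{V_{t+1}}\le c_1p_1M\,\omega_t(a,\gamma).\tag{4.6}$$

The *third step* bounds the mean. Suppose $\alpha<1$, and put $c_2=1+ac_K/(1-\alpha)$. Because $t\alpha^t\le1/(1-\alpha)$ and $p_1=a/\lambda_1$, the last term of (3.6) is at most

$$c_2G\big(C\lambda_1^{\nu-1}t^{-1-\theta}+\beta\lambda_1^\nu t^{-1-\beta\nu}\big)\le c_2G\big(C\lambda_1^{\nu-1}+\beta\lambda_1^\nu\big)t^{-q-\gamma}.$$

Lemma 3 gives

$$b_{t+1}\le\Big(c_1p_1M+c_2G\big(C\lambda_1^{\nu-1}+\beta\lambda_1^\nu\big)\Big)\omega_t(a,\gamma).\tag{4.7}$$

If instead $\alpha=1$ and $\beta=0$, put $\Delta=c_KGC\lambda_1^{\nu-1}$. Then (3.6) reads $b_{t+1}-\Delta\le(1-\eta_t)(b_t-\Delta)$. Lemma 3, applied to $\max\{b_t-\Delta,0\}$, gives

$$b_{t+1}\le\Delta+c_1p_1M\,\omega_t(a,\gamma).\tag{4.8}$$

The *last step* is to insert these bounds into (4.1) at time $t+1$. By Lemma 1, $\|u_{t+1}-f_\rho\|_K\le G\lambda_t^\nu$, which is the leading term of (3.4).

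Adding (4.6) and (4.7) gives the first three cases. For the second case, note that $\frac{\theta-\beta}2=\theta-\frac12$ and $1\le1+\log t\le2\log(t+1)$, and that $\omega_t$ contains a logarithm only when $a=\gamma$. In the third case the term $\beta\lambda_1^\nu$ vanishes. Adding (4.6) and (4.8) gives the fourth case. The constants can be taken as

$$C_1^*=4\,\omega_1(a,\gamma)\,c_1M,\qquad C_2^*=\begin{cases}4\,\omega_1(a,\gamma)\,c_2G,&\alpha<1,\\c_KG,&\alpha=1.\end{cases}$$

This proves Theorem 1. □
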